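\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newcommand{\He}{\mathbf{He}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE\bf The Worst-Case Actuator Size Needed to Recover $H_\infty$ State Feedback Performance under Peak Bounded Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how large an actuator may have to be for a linear state feedback design to keep its $L_2$ gain under all disturbances of peak at most $w_{max}$. Let the plant have order $n$ and $r$ poles in the closed right half plane. Let $\mu$ be the $H_\infty$ norm of the design from disturbance to control, and let $\beta<\infty$ be the peak of the open-loop frequency response from control to regulated output. If the gain may rise by $\epsilon\mu\beta$, where $0<\epsilon\le1/2$, the worst-case size is
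$$\mu\,w_{max}\min\bigl\{n,\ r+\sqrt{n\log(1/\epsilon)}\bigr\}$$
up to absolute constants. A switching state feedback attains this size, and the lower bound holds for all causal controllers. By contrast, linear controllers that avoid saturation can need a factor of order $n$ for stable plants, and invariant ellipsoid designs can need an arbitrarily large factor for $n=2$. For output feedback, we prove the same law without the term $r$, and with $n$ the closed-loop order, when the plant has no poles in the open right half plane and the map from disturbance to control is strictly proper.
\end{abstract}

\section{INTRODUCTION}

A standard design for bounded actuators minimizes the $L_2$ gain over linear controllers that never saturate under peak bounded disturbances, with an invariant ellipsoid as the certificate (see \cite{BEFB}, \cite{ANP}). Sajjadi-Kia and Jabbari \cite{SJ} made this design less conservative through dilated matrix inequalities, which give the gain and the ellipsoid separate Lyapunov matrices. Two restrictions remain. The ellipsoid can overestimate the peak by an arbitrary factor \cite{VD}, and the controller is linear.

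\smallskip
Several nonlinear schemes keep an aggressive linear controller and intervene only when signals are large. Among them are error governors \cite{KAS}, $L_2$ anti-windup \cite{TK} and scheduled controllers (\cite{KJ}, \cite{SJ2}). These works certify stability or performance for a given plant. They do not determine how large the actuator must be before the unconstrained performance is nearly recovered, or how much another nonlinear controller could save. The best general bound known to us, in terms of the order $n$ and the $H_\infty$ norm $\mu$ from disturbance to control, is $2n\mu w_{max}$. It comes from the comparison of peak and RMS gains (\cite{BD}, \cite{GCP}).

\smallskip
Here, we find the worst-case size for state feedback, up to absolute constants (Theorem \ref{Th_law}). For a stable plant and a fixed additive tolerance it grows like $\sqrt n$. The tolerance enters only through the square root of its logarithm, and unstable poles add a term proportional to their number. The bounds do not depend on time scales, damping, or the numbers of inputs and outputs. The square root law also holds for output feedback when the plant is not exponentially unstable and the map from disturbance to control is strictly proper (Theorem \ref{Th_OF}). In addition, under mild assumptions, we compare the state feedback design with every causal controller for the same plant (Theorem \ref{Th_conv}).

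\smallskip
The main tool is a deterministic inequality with a Gaussian tail (Theorem \ref{Th_tail}). If a stable, strictly proper system of order $n$ and unit $H_\infty$ norm is driven by an input of unit peak, its output exceeds $23\sqrt{nk}$ for at most a fraction $2^{-k}$ of the time. The closest earlier result is the multi-frequency Calder\'on--Zygmund decomposition of Nazarov, Oberlin and Thiele \cite{NOT}, where $n$ undamped frequencies cost a factor $\sqrt n$. Like them, we use an averaging argument of Borwein and Erd\'elyi \cite{BE}. We combine it with stopping times of the kind used in \cite{JN} and \cite{Le}. The new step is Lemma \ref{Lem_free}, which divides the order $n$ among the time scales. It makes $k$ successive stopping times cost $\sqrt{nk}$ in total, rather than $k\sqrt n$.

\smallskip
We consider the plant
\begin{equation}\label{plant}
\left\{\begin{array}{l}
\dot x=Ax+B_1w+B_2u,\qquad x(0)=0,\\
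z=C_1x+D_{11}w+D_{12}u,\\
y=C_2x+D_{21}w.
\end{array}\right.
\end{equation}
Its order is $n$, and $r$ eigenvalues of $A$, counted with multiplicity, have nonnegative real part. We write $|\cdot|$ for the Euclidean norm or the length of an interval, $a_+=\max\{a,0\}$ and $\He(M)=M+M^T$. Scaling all signals, we take $w_{max}=1$ and call a measurable $w$ \emph{admissible} if $|w(t)|\le1$ for all $t$.

A \emph{causal controller} is any map $w\mapsto u$ for which $u$ on $[0,t]$ depends only on $w$ on $[0,t]$. This includes every well-posed feedback. It has \emph{size} $\rho$ if $|u(t)|\le\rho$ and $x(t)$ is bounded, uniformly in $t$ and in admissible $w$. It has \emph{gain} $\gamma$ if $\int_0^T|z|^2\le\gamma^2\int_0^T|w|^2$ for all $T$ and all admissible $w$. For a stabilizing linear controller, $T_{zw}$ and $T_{uw}$ are the closed-loop transfer functions. Finally,
$$P_{12}(s)=C_1(sI-A)^{-1}B_2+D_{12},\qquad \beta=\sup_\omega\bar\sigma(P_{12}(j\omega))\in[0,\infty].$$

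\section{Bounds on the Response to Peak Bounded Inputs}

This section concerns a single system
\begin{equation}\label{sys}
\dot x=Ax+Bw,\qquad v=Cx,\qquad x(0)=0,
\end{equation}
where $A$ is Hurwitz and $n\times n$. We denote both its transfer function and its input-output map by $G$.

\subsection{A Bound for the Peak Gain}

\begin{Lem}[\cite{GCP}; see also \cite{BD}]\label{Lem_peak}
The integral $\int_0^\infty\bar\sigma(Ce^{At}B)\,dt$ is at most twice the sum of the Hankel singular values of $G$. In particular, $|v(t)|\le2n\|G\|_\infty$ for every admissible $w$.
\end{Lem}

\subsection{A Bound for Free Responses}

Suppose that $(C,A)$ is observable, and choose coordinates in which the observability Gramian is $I$. Put
$$W(t)=\int_0^te^{A^Ts}C^TCe^{As}ds=I-e^{A^Tt}e^{At},\qquad\theta(t)=\tr W(t).$$
Then $e^{At}$ is a contraction, and the free response from a state $\xi$ has energy $|\xi|^2$. The function $\theta$ increases from $\theta(0)=0$ to $\theta(\infty)=n$.

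\begin{Lem}\label{Lem_free}
Let $f(t)=Ce^{At}\xi$. Then
\begin{equation}\label{crude}
|f(t)|^2\le n|\xi|^2/t\qquad(t>0).
\end{equation}
Moreover, for $\ell>0$, $m\in\{1,2,\dots,\infty\}$ and $\ell\le t\le2\ell$,
\begin{equation}\label{local}
|f(t)|^2\le\frac2\ell\,\bigl(\theta(m\ell)-\theta(\ell/2)\bigr)\Bigl(\int_0^{3\ell}|f|^2+\frac{|\xi|^2}{m}\Bigr).
\end{equation}
\end{Lem}

\begin{proof}
For $0\le\sigma\le t$, write $f(t)=Ce^{A\sigma}\zeta$ with $\zeta=e^{A(t-\sigma)}\xi$, so that $|\zeta|\le|\xi|$. For any $H>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|f(t)|^2\le\tr\bigl(H^{-1}W'(\sigma)\bigr)\,\zeta^TH\zeta .
\end{equation}
Taking $H=I$ and averaging over $\sigma\in[0,t]$ proves (\ref{crude}).

For (\ref{local}) we may assume that $m$ is finite, since $m=\infty$ follows in the limit. Take $H=(1-1/m)W(\ell)+I/m$, which satisfies $0<H\le I$. For $\sigma\in[\ell/2,\ell]$,
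$$\zeta^TH\zeta\le\int_{t-\sigma}^{t-\sigma+\ell}|f|^2+\frac{|\zeta|^2}m\le\int_0^{3\ell}|f|^2+\frac{|\xi|^2}m.$$
Over these $\sigma$, the trace in (\ref{cs}) has average
$$\frac2\ell\tr\bigl(H^{-1}(W(\ell)-W(\ell/2))\bigr)\le\frac2\ell\bigl(\tr(H^{-1}W(\ell))-\theta(\ell/2)\bigr).$$
It remains to show that $\tr(H^{-1}W(\ell))\le\theta(m\ell)$. An eigenvalue $g\in[0,1]$ of $W(\ell)$ contributes
$$\frac{mg}{1+(m-1)g}=1-\frac{1-g}{1+(m-1)g}\le1-(1-g)^m,$$
because $(1-g)^{m-1}(1+(m-1)g)\le(1-g^2)^{m-1}\le1$. Let $S=e^{A\ell}$. Horn's inequality for the singular values of a product \cite[Sec.~3.3]{HJ} gives $\sum_i\sigma_i(S^m)^2\le\sum_i\sigma_i(S)^{2m}$. Therefore
\[\tr(H^{-1}W(\ell))\le n-\tr\bigl((S^TS)^m\bigr)\le n-\tr\bigl((S^m)^TS^m\bigr)=\theta(m\ell).\qedhere\]
\end{proof}

\subsection{A Bound for Large Excursions}

As in \cite{KAS} and \cite{GT}, we measure a state by the peak of its free response,
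$$N(\xi)=\sup_{\tau\ge0}|Ce^{A\tau}\xi|.$$

\begin{Thm}\label{Th_tail}
Suppose that system (\ref{sys}) has $\|G\|_\infty\le1$. For every admissible $w$, every $T>0$ and every integer $k\ge1$,
\begin{align}
\operatorname{meas}\bigl\{t\in[0,T]:N(x(t))>23\sqrt{nk}\bigr\}&\le2^{-k}\int_0^T|w|^2,\label{tail1}\\
\int_0^T\bigl(|v|-23\sqrt{nk}\bigr)_+^2&\le2^{-k}\int_0^T|w|^2.\label{tail2}
\end{align}
\end{Thm}

\begin{proof}
Removing unobservable states changes neither $v$ nor $N(x(t))$, so we use the coordinates of Lemma \ref{Lem_free}. By causality we may set $w=0$ outside $[0,T]$ and work on $\mathbb R$.

For a dyadic interval $I=[a,a+\ell)$, let $s_I=a-\ell$ and $3I=[a-\ell,a+2\ell)$. Let $v_I=G(w1_{(-\infty,s_I)})$, which is a free response after $s_I$. Causality and $\|G\|_\infty\le1$ give
\begin{equation}\label{near}
\int_{3I}|v-v_I|^2\le3|I|.
\end{equation}
We also allow $I=\mathbb R$, with $3I=\mathbb R$, $s_I=-\infty$ and $v_I=0$.

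\smallskip
\emph{Step 1: selection.} The \emph{successors} of $I$ are the maximal dyadic intervals $J\subsetneq I$ such that
\begin{equation}\label{stop}
\int_{3J}|v-v_I|^2>36|J|.
\end{equation}
They are disjoint. Every dyadic $J\subsetneq I$ that satisfies (\ref{stop}) lies in one of them; for $I=\mathbb R$ this holds because $v\in L_2$. Any finite family of intervals has a subfamily with the same union that covers no point more than twice. Applying this to the intervals $3J\subset3I$, we find that the successors have total length at most $\frac16\int_{3I}|v-v_I|^2$. This is at most $|I|/2$ for dyadic $I$, and at most $\|w\|_2^2/6$ for $I=\mathbb R$.

Let $\mathcal G_0=\{\mathbb R\}$, and let $\mathcal G_{i+1}$ consist of the successors of the members of $\mathcal G_i$. The members of each $\mathcal G_i$ are disjoint, and
\begin{equation}\label{pack}
\sum_{I\in\mathcal G_k}3|I|\le2^{-k}\|w\|_2^2.
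\end{equation}

\emph{Step 2: one increment.} Let $J\subsetneq I$ be dyadic and not strictly contained in a successor of $I$. The dyadic parent of $J$ either equals $I$ or violates (\ref{stop}). In both cases $\int_{3J}|v-v_I|^2\le72|J|$. Together with (\ref{near}) for $J$, this gives
$$\int_{3J}|v_J-v_I|^2\le(\sqrt{72}+\sqrt3)^2|J|\le105|J|.$$
After $s_J$, the signal $v_J-v_I=G(w1_{[s_I,s_J)})$ is a free response. For dyadic $I$, its energy is at most $s_J-s_I\le2|I|$. Apply (\ref{local}) with time origin $s_J$, $\ell=|J|$ and $m=|I|/|J|$, which is infinite if $I=\mathbb R$. Since $2(105+2)<15^2$,
\begin{equation}\label{incr}
|v_J-v_I|\le15\sqrt{\theta(|I|)-\theta(|J|/2)}\quad\text{on }J.
\end{equation}

\emph{Step 3: adding increments.} Let $J$ be dyadic and not strictly contained in a member of $\mathcal G_k$. The selected intervals that strictly contain $J$ form a chain $\mathbb R=I_0\supsetneq\dots\supsetneq I_{d-1}$, with $I_i\in\mathcal G_i$ and $d\le k$. Put $I_d=J$, $\ell_i=|I_i|$ and $\ell_{d+1}=0$. Inequality (\ref{incr}) applies to each consecutive pair, and $\ell_i/2\ge\ell_{i+1}$. Also,
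$$\sum_{i=1}^d\bigl(\theta(\ell_{i-1})-\theta(\ell_{i+1})\bigr)\le2n.$$
The Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{far}
|v_J|\le15\sqrt{2nk}\quad\text{on }J.
\end{equation}

\emph{Step 4: proof of (\ref{tail1}).} Let $t$ lie outside $\bigcup_{I\in\mathcal G_k}3I$, and let $\tau>0$. Choose the dyadic interval $J$ containing $t+\tau$ with $\tau\le|J|<2\tau$. Then $t\in3J$ and $t-s_J\le3\tau$. Thus $J$ lies in no member of $\mathcal G_k$, and (\ref{far}) holds. We have
$$Ce^{A\tau}x(t)=v_J(t+\tau)+Ce^{A\tau}\xi,$$
where $\xi$ is the state produced at time $t$ by $w1_{[s_J,t)}$. The energy of its free response is $|\xi|^2\le3\tau$. By (\ref{crude}),
$$|Ce^{A\tau}x(t)|\le15\sqrt{2nk}+\sqrt{3n}\le23\sqrt{nk}.$$
This extends to $\tau=0$ by continuity, and (\ref{pack}) gives (\ref{tail1}).

\smallskip
\emph{Step 5: proof of (\ref{tail2}).} If $t$ lies in no member of $\mathcal G_k$, then (\ref{far}) holds for every dyadic $J$ containing $t$. As $|J|\to0$, we have $v_J(t)=Ce^{A(t-s_J)}x(s_J)\to v(t)$. So the integrand of (\ref{tail2}) vanishes at $t$. On a member $J$ of $\mathcal G_k$, (\ref{far}) bounds the integrand by $|v-v_J|^2$. Now (\ref{near}) and (\ref{pack}) complete the proof.
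\end{proof}

\section{The Actuator Sizing Problem Solved Using the New Bounds}

We return to plant (\ref{plant}) and compare two ways of meeting an actuator limit $\rho$.

\begin{itemize}
\item \textbf{Algorithm 1} (invariant ellipsoid). Minimize the gain over linear controllers whose closed loop $\dot x_{cl}=A_{cl}x_{cl}+B_{cl}w$, $u=C_ux_{cl}$ satisfies, for some $\alpha>0$ and $Q>0$,
\begin{equation}\label{ell}
\He(A_{cl}Q)+\alpha Q+\alpha^{-1}B_{cl}B_{cl}^T<0,\qquad C_uQC_u^T<\rho^2I.
\end{equation}
Both the conventional and the dilated designs of \cite{SJ} return controllers in this class.

\item \textbf{Algorithm 2} (protected $H_\infty$ design). Design a linear controller with bounds on $\|T_{zw}\|_\infty$ and $\|T_{uw}\|_\infty$ only. Then enforce the limit by the switching law of Section \ref{sec_SF} or the anti-windup law of Section \ref{sec_OF}.
\end{itemize}

Consider all pairs of a plant and a stabilizing feedback $u=Kx$ such that the order is at most $n$, at most $r$ eigenvalues of $A$ have nonnegative real part, $\beta<\infty$ and $\|T_{uw}\|_\infty\le1$. Let $\rho^*(n,r,\epsilon)$ be the infimum of the $\rho$ for which every such pair admits a causal controller of size $\rho$ and gain $\|T_{zw}\|_\infty+\epsilon\beta$. By scaling, if $\|T_{uw}\|_\infty\le\mu$, the tolerance becomes $\epsilon\mu\beta$ and the size becomes $\mu\rho^*$.

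\begin{Thm}[Actuator size]\label{Th_law}
There are absolute constants $c_1,c_2>0$ such that, for all $n\ge1$, $0\le r\le n$ and $0<\epsilon\le1/2$,
$$c_1\le\frac{\rho^*(n,r,\epsilon)}{\min\bigl\{n,\ r+\sqrt{n\log(1/\epsilon)}\bigr\}}\le c_2.$$
The upper bound is achieved by controllers that measure only the state.
\end{Thm}

\begin{proof}
By Lemma \ref{Lem_peak}, $K$ itself has size $2n$. Theorem \ref{Th_SF} below, with $\mu=2$ and $k=\lceil2\log_2(4/\epsilon)\rceil$, gives the required gain with size $4r+50\sqrt{nk}$. This proves the upper bound.

Examples 1--3 of Section \ref{sec_ex} give three lower bounds. The first is $\rho^*\ge c\sqrt n$, with $c>0$ absolute. The second, for $n\ge8$ and $\epsilon\le10^{-10}$, is $\rho^*\ge\sqrt{nk}/200$ with $k=\min\{\lfloor n/8\rfloor,\lfloor\frac12\log(1/\epsilon)\rfloor\}$. Together they bound $\rho^*$ below by an absolute multiple of $\min\{n,\sqrt{n\log(1/\epsilon)}\}$ in the whole range. The third is $\rho^*\ge r/2$, and the claim follows.
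\end{proof}

\subsection{State Feedback Case}\label{sec_SF}

We first construct a backup gain whose peak depends on $r$ rather than $n$. Consider the linear matrix inequality (LMI)
\begin{equation}\label{lmi}
\He(AX)-B_2B_2^T+\mu^{-2}B_1B_1^T<0,\qquad X>0.
\end{equation}

\begin{Lem}\label{Lem_backup}
A stabilizing $K$ with $\|T_{uw}\|_\infty<\mu$ exists if and only if (\ref{lmi}) is feasible. In that case there is a stabilizing $K_0$ of size $2r\mu$ whose closed loop satisfies $\|T^0_{uw}\|_\infty<\mu$.
\end{Lem}

\begin{proof}
The equivalence is standard. By the bounded real lemma \cite{BEFB}, $K$ has the stated properties if and only if, for some $X>0$,
$$\He(AX)-B_2B_2^T+\mu^{-2}B_1B_1^T+(KX+B_2^T)^T(KX+B_2^T)<0.$$
This implies (\ref{lmi}), and it follows from (\ref{lmi}) when $K=-B_2^TX^{-1}$.

If $r=0$, take $K_0=0$. Otherwise let $\Pi$ be an $r\times n$ matrix whose kernel is the stable subspace of $A$, so that $\Pi A=A_u\Pi$ for some $A_u$. Then $X_u=\Pi X\Pi^T$ solves (\ref{lmi}) for $(A_u,\Pi B_1,\Pi B_2)$. The gain
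$$K_0=-(\Pi B_2)^TX_u^{-1}\Pi$$
stabilizes this quotient and leaves the stable modes unchanged. Its $T^0_{uw}$ has order at most $r$ and norm less than $\mu$, so Lemma \ref{Lem_peak} applies.
\end{proof}

Let $A_K=A+B_2K$, $A_0=A+B_2K_0$ and $N(\xi)=\sup_{\tau\ge0}|Ke^{A_K\tau}\xi|$. As in interpolation-based control \cite{BCLK}, we divide the state between the two gains:
\begin{equation}\label{ctrl}
x=x_1+x_2,\qquad u=Kx_1+K_0x_2,\qquad x_1(0)=x_2(0)=0.
\end{equation}
Fix an integer $k\ge1$. The controller has two modes and starts in the first. Both $x_1$ and $x_2$ are continuous at switches.
\begin{itemize}
\item Mode $\chi=1$: integrate $\dot x_2=A_0x_2$ and set $x_1=x-x_2$. Switch when $N(x_1)$ rises to $25\mu\sqrt{nk}$.
\item Mode $\chi=0$: integrate $\dot x_1=A_Kx_1$ and set $x_2=x-x_1$. Switch when $N(x_1)$ falls to $24\mu\sqrt{nk}$.
\end{itemize}
This controller measures only $x$, and it coincides with $u=Kx$ until the first switch.

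\begin{Thm}\label{Th_SF}
Let $K$ be stabilizing with $\|T_{uw}\|_\infty<\mu$, and let $K_0$ be given by Lemma \ref{Lem_backup}. The switching controller is well posed and has
$$\text{size }\ \mu\bigl(2r+25\sqrt{nk}\bigr)\qquad\text{and gain }\ \|T_{zw}\|_\infty+2^{-k/2}\Delta.$$
Here $\Delta=\|T^0_{zw}-T_{zw}\|_\infty$ is finite, and $\Delta\le2\mu\beta$.
\end{Thm}

\begin{proof}
In both modes, (\ref{plant}) and (\ref{ctrl}) give
$$\dot x_1=A_Kx_1+B_1\chi w,\qquad\dot x_2=A_0x_2+B_1(1-\chi)w.$$
Both matrices are Hurwitz, so the states are uniformly bounded and Lipschitz in time. Since $N$ is a seminorm, the gap between the two thresholds gives a positive minimum time between switches.

In mode $\chi=0$, $N(x_1)$ cannot increase. Hence $|Kx_1|\le N(x_1)\le25\mu\sqrt{nk}$ at all times. Since $(1-\chi)w$ is admissible, we also have $|K_0x_2|\le2r\mu$. This proves the size bound.

Whenever $\chi=0$, we have $N(x_1)\ge24\mu\sqrt{nk}$. Apply (\ref{tail1}) to $T_{uw}/\mu$ with the admissible input $\chi w$. We obtain
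$$\int_0^T|(1-\chi)w|^2\le\operatorname{meas}\{t\in[0,T]:\chi(t)=0\}\le2^{-k}\int_0^T|w|^2.$$
The gain bound follows from $z=T_{zw}w+(T^0_{zw}-T_{zw})((1-\chi)w)$. Finally, $T^0_{zw}-T_{zw}$ is stable and equals $P_{12}(T^0_{uw}-T_{uw})$, so $\Delta$ is finite and at most $2\mu\beta$.
\end{proof}

The next theorem explains why $\mu$ is a natural unit of size. If any controller works with an actuator of size $\rho$, then a single LMI gives a linear design with nearly the same gain and with $\mu$ proportional to $\rho$.

\begin{Thm}\label{Th_conv}
Let $(A,B_2)$ be stabilizable. Suppose that a causal controller, Borel measurable in the local $L_2$ topology, has size $\rho>0$ and gain $\gamma>0$, where $\gamma\ge\bar\sigma(D_{11})$. For $0<\delta\le1$, put $\Gamma=(1+\delta)\gamma$, $\eta=\delta\gamma/(2\rho)$ and
$$\tilde B=\begin{pmatrix}B_1\\D_{11}\\0\end{pmatrix},\qquad\tilde C=\begin{pmatrix}C_1\\0\end{pmatrix},\qquad\tilde D=\begin{pmatrix}D_{12}\\\eta I\end{pmatrix}.$$
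Then there are $X>0$ and $Y$ such that
\begin{equation}\label{lmi2}
\mathcal L(X,Y)=\begin{pmatrix}\He(AX+B_2Y)&(\tilde CX+\tilde DY)^T\\\tilde CX+\tilde DY&-I\end{pmatrix}+\Gamma^{-2}\tilde B\tilde B^T<0.
\end{equation}
For any solution, $K=YX^{-1}$ is stabilizing, $\|T_{zw}\|_\infty<(1+\delta)\gamma$ and $\|T_{uw}\|_\infty<4\rho/\delta$.
\end{Thm}

\begin{proof}
Inequality (\ref{lmi2}) is the bounded real LMI at level $\Gamma$ for the output $\tilde z=(z,\eta u)$. Since $\Gamma/\eta\le4\rho/\delta$, only feasibility needs proof.

Suppose that it is infeasible. By separation, there is a nonzero $Z\ge0$ with $\tr(Z\mathcal L(X,Y))\ge0$ for all $X>0$ and all $Y$. Let $(p,q)$ be a centered Gaussian vector with covariance $Z$, and put $g=\tilde B^T\binom pq$. Varying $Y$ and $X$, and letting both tend to zero, gives respectively
\begin{equation}\label{dual}
\E\bigl[(B_2^Tp+\tilde D^Tq)p^T\bigr]=0,\quad R:=\He\,\E\bigl[(A^Tp+\tilde C^Tq)p^T\bigr]\ge0,\quad\E|g|^2\ge\Gamma^2\E|q|^2.
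\end{equation}
Write $q=Vp+q_0$, with $q_0$ independent of $p$. Since $\Gamma>\bar\sigma(D_{11})$, the contribution of $q_0$ to $\E|g|^2-\Gamma^2\E|q|^2$ is negative unless $q_0=0$. Hence $\Sigma=\E pp^T$ is nonzero, and (\ref{dual}) remains true when $q$ is replaced by $Vp$. After this replacement, $B_2^Tp+\tilde D^Tq$ is linear in $p$ and uncorrelated with $p$, so it vanishes almost surely.

We also have $\E|g|^2>0$. Otherwise $q=0$ and $B_2^T\Sigma=0$. Then $\He((A+B_2F)^T\Sigma)\ge0$ for a stabilizing $F$, which forces $\Sigma=0$. Normalize so that $\E|g|^2=1$. Then $\E|q|^2\le\Gamma^{-2}$ and $\E|g|^4\le3$.

Now let $b$ be a standard Brownian motion, independent of $p(0)\sim\mathcal N(0,\Sigma)$, and let
$$dp=-(A^T+\tilde C^TV)p\,dt+R^{1/2}db.$$
By the definition of $R$, this process is stationary. Define $q(t)$ and $g(t)$ from $p(t)$ as above. Apply to the given controller the admissible disturbance $w=g/\max\{|g|,L\}$, where $L^2=2/\delta$. By causality, $x$ is adapted, and It\^o's product rule gives
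$$d(p^Tx)=(g^Tw-q^T\tilde z)\,dt+x^TR^{1/2}db.$$
The state $x$ is uniformly bounded. We take expectations, average over $[0,T]$ and let $T\to\infty$. The Cauchy--Schwarz inequality and $\E|w|^2\le L^{-2}$ give
$$\E g^Tw\le\Gamma^{-1}\sqrt{\gamma^2L^{-2}+\eta^2\rho^2}=\frac{\sqrt{1+\delta/2}}{(1+\delta)L}.$$
On the other hand,
$$Lg^Tw=|g|^2-|g|(|g|-L)_+\ge|g|^2-\frac{4|g|^4}{27L^2},$$
so $L\,\E g^Tw\ge1-\delta/4$. These bounds are incompatible, because $(1+\delta)(1-\delta/4)\ge1+\delta/2$.
\end{proof}

Under the assumptions of Theorem \ref{Th_conv}, and with $\beta<\infty$, Algorithm 2 therefore achieves gain $(1+2\delta)\gamma$ with size
$$\frac{4\rho}\delta\bigl(2r+25\sqrt{nk}\bigr),\qquad k=\Bigl\lceil2\log_2\Bigl(2+\frac{8\beta\rho}{\delta^2\gamma}\Bigr)\Bigr\rceil.$$
This comparison holds for each individual plant, even against nonlinear controllers that measure the disturbance.

\subsection{Examples: State Feedback}\label{sec_ex}

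Examples 1--3 prove the lower bounds used in Theorem \ref{Th_law}. Examples 4 and 5 concern linear controllers and Algorithm 1. All except Example 3 use the following construction. Given a stable scalar $G=C(sI-A)^{-1}B$ with $\|G\|_\infty\le1$, take
$$\dot x=Ax+Bw,\qquad z=u-Cx,\qquad K=C.$$
Then $T_{uw}=G$, $T_{zw}=0$, $\beta=1$ and $r=0$. If a controller has size $\rho$ and gain $\epsilon$, then
\begin{equation}\label{nec}
\|(|Gw|-\rho)_+\|_2\le\epsilon\|w\|_2\quad\text{for all admissible }w\in L_2.
\end{equation}

\medskip\noindent
\textbf{Example 1} (the term $\sqrt n$). For $n=1$, take $G=1/(s+1)$. Long unit pulses in (\ref{nec}) give $\rho\ge1-\epsilon\ge1/2$.

For $n\ge2$, let $m=n-1$ and $\Theta(s)=((1-s)/(1+s))^m$. Fix a nonzero real Schwartz function $\phi$ whose Fourier transform is supported in $1\le|\omega|\le2$. On this set, the second derivative of the phase of $\Theta(j\omega)$ has modulus at least $8m/25$. Let $\Theta^*$ be the adjoint, and hence the inverse, of $\Theta$ on $L_2(\mathbb R)$. Van der Corput's second derivative estimate \cite[Ch.~VIII]{St} gives $\sup_t|(\Theta^*\phi)(t)|\le a/\sqrt m$, where $a$ depends only on $\phi$.

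Thus $w=(\sqrt m/a)\Theta^*\phi$ has peak at most one, and $\Theta w=(\sqrt m/a)\phi$. Choose $b>0$ with $\|(|\phi|-b)_+\|_2>\frac12\|\phi\|_2$. Then
$$\|(|\Theta w|-b\sqrt m/a)_+\|_2>\tfrac12\|w\|_2.$$
For large $T$ and $L$, this strict inequality persists when $w$ is truncated to $[-T,\infty)$ and $\Theta$ is replaced by $G=\Theta/(1+s/L)$. After a time shift, (\ref{nec}) gives $\rho\ge(b/a)\sqrt{n-1}$ for $\epsilon\le1/2$.

\medskip\noindent
\textbf{Example 2} (the term $\sqrt{n\log(1/\epsilon)}$). Let $n\ge8$ and $\epsilon\le10^{-10}$, and put
$$k=\min\bigl\{\lfloor n/8\rfloor,\lfloor\tfrac12\log(1/\epsilon)\rfloor\bigr\},\qquad m=\lfloor n/(4k)\rfloor\ge2,\qquad a=1/m.$$
With $\nu_i=e^{i/m}$ and signs $\sigma_i$ to be chosen, define
$$g(s)=\Bigl(\frac{2as}{s^2+2as+1}\Bigr)^2,\qquad G(s)=\frac15\sum_{i=1}^{mk}\sigma_i\,g(s/\nu_i).$$
The order of $G$ is at most $4mk\le n$. Since $|g(j\omega)|=(1+m^2\sinh^2\log|\omega|)^{-1}$,
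$$\sum_i|g(j\omega/\nu_i)|\le\sum_i\frac1{1+(m\log|\omega|-i)^2}\le1+\pi<5.$$
So $\|G\|_\infty\le1$. Moreover, $\omega|g(j\omega)|$ decreases for $\omega\ge2$, and $\nu_i\le e^k$. Hence $\|sG\|_\infty\le2e^k$.

The impulse response of $2as/(s^2+2as+1)$ is bounded by $2a(1-a^2)^{-1/2}e^{-at}$. The impulse response $h$ of $g$ therefore satisfies $|h(t)|\le\frac{16}3a^2te^{-at}$, and its $L_1$ norm outside $[m/4,5m]$ is at most $\frac16+32e^{-5}<\frac12$. Its total $L_1$ norm is at least $|g(j)|=1$. It follows that $h_i(t)=\nu_ih(\nu_it)$ has $L_1$ norm at least $1/2$ on $[m/(4\nu_i),5m/\nu_i]$. These intervals lie in $[0,5m]$, and each point belongs to at most $1+m\log20\le4m$ of them. By the Cauchy--Schwarz inequality,
$$\int_0^{5m}\Bigl(\sum_ih_i^2\Bigr)^{1/2}\ge\frac{mk/2}{\sqrt{4m}}=\frac{k\sqrt m}4.$$
For independent random signs, Khintchine's inequality gives $\E|\sum\sigma_ih_i|\ge(\frac13\sum h_i^2)^{1/2}$. We can thus choose the signs so that the impulse response $h_G$ of $G$ satisfies
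$$\int_0^{5m}|h_G|\ge\Lambda:=k\sqrt m/35.$$

Let $w(t)=\operatorname{sign}h_G(5m-t)$ on $[0,5m]$ and $w=0$ elsewhere. The function $f=(|Gw|-\Lambda/2)_+$ has $f(5m)\ge\Lambda/2$. Hence
$$\Lambda^2/4\le\|f\|_2\|f'\|_2\le2e^k\|f\|_2\|w\|_2.$$
Since $\|w\|_2^2\le5m$, we get
$$\frac{\|f\|_2}{\|w\|_2}\ge\frac{k^2e^{-k}}{49000}\ge\frac{\sqrt\epsilon}{49000}>\epsilon.$$
By (\ref{nec}) and $m\ge n/(8k)$, it follows that $\rho\ge\Lambda/2\ge\sqrt{nk}/200$.

\medskip\noindent
\textbf{Example 3} (the term $r$). Let $\lambda_i=L^i$ with $L>1$, let $\sigma_i=(-1)^i$, and consider
$$\dot x_i=\lambda_i\bigl(x_i+u+\tfrac12\sigma_iw\bigr)\quad(i=1,\dots,r),\qquad z=u.$$
In the coordinates $\sqrt{2/\lambda_i}\,x_i$, we have $A=\operatorname{diag}(\lambda_i)$, $(B_2)_i=\sqrt{2\lambda_i}$ and $B_1=SB_2/2$, where $S=\operatorname{diag}(\sigma_i)$. The solution of $\He(AW)=B_2B_2^T$ has entries $2\sqrt{\lambda_i\lambda_l}/(\lambda_i+\lambda_l)$, and it tends to $I$ as $L\to\infty$. For large $L$, the matrix $X=W-SWS/4-I/2$ is positive definite, and the left side of (\ref{lmi}) with $\mu=1$ equals $-A$. So some stabilizing $K$ has $\|T_{uw}\|_\infty<1$.

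Now take any causal controller of size $\rho$. For the input $u$ that it produces from $w$, put
$$a_i(w,t)=\int_0^\infty\lambda_ie^{-\lambda_i\tau}u(t+\tau)\,d\tau\in[-\rho,\rho].$$
If $w$ equals a constant $c$ after time $t$, boundedness of the state forces $x_i(t)=-a_i(w,t)-\sigma_ic/2$. Suppose that $w=\sigma_i$ after $t$. Let $w'$ agree with $w$ up to $t$ and equal $-\sigma_i$ afterwards. By causality, the two disturbances give the same $x_i(t)$, so
$$a_i(w',t)=a_i(w,t)+1.$$
For $i<r$, a direct computation with the exponential kernels gives
$$a_i(w',t)=\frac1La_{i+1}(w',t)+\Bigl(1-\frac1L\Bigr)\int_0^\infty\lambda_ie^{-\lambda_i\tau}a_{i+1}(w',t+\tau)\,d\tau.$$
The right side is an average, so $a_{i+1}(w',t')\ge a_i(w,t)+1$ for some $t'\ge t$. Since $w'=\sigma_{i+1}$ after $t'$, the step can be repeated with $i+1$. Starting from $w\equiv\sigma_1$ and $t=0$, we reach a value of $a_r$ that is at least $r-\rho$. Thus $\rho\ge r/2$, whatever the gain.

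\medskip\noindent
\textbf{Example 4} (linear controllers). We use widely separated time scales, the usual way of showing that the factor in Lemma \ref{Lem_peak} has the right order (cf.\ \cite{BD}). Let
$$G(s)=\frac{L^n}{s+L^n}\prod_{i=1}^{n-1}\frac{L^i-s}{L^i+s},\qquad s_i=L^{i+1/2}\quad(i=0,\dots,n-1).$$
For large $L$, we have $(-1)^iG(s_i)\ge3/4$. Take a stabilizing linear time-invariant controller of any order with gain $1/2$, and let $U$ be its map from $w$ to $u$. Then $\|U-G\|_\infty\le1/2$, so $(-1)^iU(s_i)\ge1/4$. If $h$ is the impulse response of $U-U(\infty)$, the size of the controller is at least
$$|U(\infty)|+\int_0^\infty|h|\ge|U(\infty)|+\int_0^\infty|U'(s)|\,ds\ge\frac14+\frac{n-1}2\ge\frac n4.$$
By Theorem \ref{Th_SF}, a switching controller reaches the same gain with size $O(\sqrt n)$.

\medskip\noindent
\textbf{Example 5} (Algorithm 1). This is a synthesis version of the gap observed in \cite{VD}. Let $G=(1-s)/((1+s)(1+s/L))$ with $L$ large. By Lemma \ref{Lem_peak}, $K$ itself has size $4$, and its gain is zero.

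Suppose that a controller of any order satisfies (\ref{ell}) and has gain $1/2$. With $U$ and $h$ as in Example 4, we have $U(0)\ge1/2$, $U(9)\le-1/4$ and $U(\sqrt L)\le-1/4$. Inequalities (\ref{ell}) imply $\int_0^\infty e^{\alpha t}h^2\le\alpha\rho^2$. By the Cauchy--Schwarz inequality,
$$\frac34\le U(0)-U(9)\le9\int_0^\infty t|h|\le\frac{9\sqrt2\,\rho}\alpha,\qquad\frac1{16}\le U(\sqrt L)^2\le\frac{\alpha\rho^2}{2\sqrt L}.$$
Hence $\alpha\le17\rho$ and $\sqrt L\le136\rho^3$. Algorithm 1, with or without dilation, therefore needs $\rho\ge L^{1/6}/6$ on this second order plant.

\subsection{Output Feedback Case}\label{sec_OF}

We now use the anti-windup structure of \cite{TK}, with the low gain feedback of \cite{ZDL}. A given linear controller is driven by $y-C_2x_a$ in place of $y$. Its output $u_c$ is processed by
\begin{equation}\label{aw}
\dot x_a=Ax_a+B_2(u-u_c),\quad x_a(0)=0,\qquad u=\operatorname{sat}(u_c)+Fx_a,
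\end{equation}
where $\operatorname{sat}$ is the radial projection onto the ball of radius $23\mu\sqrt{n_{cl}k}$.

\begin{Thm}\label{Th_OF}
Suppose that $A$ has no eigenvalue with positive real part. Let an internally stabilizing linear output feedback have closed-loop order $n_{cl}$ and a strictly proper $T_{uw}$ with $\|T_{uw}\|_\infty<\mu$. Then there are a gain $F$ and a finite $\Delta_a\le\beta$ such that, for every integer $k\ge1$, controller (\ref{aw}) has
$$\text{size }\ 24\mu\sqrt{n_{cl}k}\qquad\text{and gain }\ \|T_{zw}\|_\infty+2^{-k/2}\mu\Delta_a.$$
\end{Thm}

\begin{proof}
The vector $x-x_a$ and the state of the linear controller obey the unconstrained closed-loop equations. Hence $u_c=T_{uw}w$. Put $e=\operatorname{sat}(u_c)-u_c$. Then $|e|\le|u_c|$, and (\ref{tail2}) gives
\begin{equation}\label{ebound}
\int_0^T|e|^2\le2^{-k}\mu^2\int_0^T|w|^2.
\end{equation}
Furthermore,
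\begin{equation}\label{mis}
\dot x_a=(A+B_2F)x_a+B_2e,\qquad z-T_{zw}w=(C_1+D_{12}F)x_a+D_{12}e.
\end{equation}
If $A$ is Hurwitz, take $F=0$ and $\Delta_a=\beta$.

Otherwise, take $\Pi$ and $A_u$ as in Lemma \ref{Lem_backup}, and put $B_u=\Pi B_2$. The pair $(A_u,B_u)$ is controllable, and the $r$ eigenvalues of $A_u$ lie on the imaginary axis. Choose $\kappa>0$ so small that $T_{uw}(s-\kappa/2)$ is stable with norm less than $\mu$. Then
\begin{equation}\label{weight}
\int_0^te^{-\kappa(t-s)}|u_c(s)|^2ds\le\mu^2\int_0^te^{-\kappa(t-s)}|w(s)|^2ds\le\frac{\mu^2}\kappa.
\end{equation}
Define $P>0$ by $\He\bigl((A_u+\frac\kappa2I)P^{-1}\bigr)=B_uB_u^T$, and put $F=-B_u^TP\Pi$. Along (\ref{mis}), the function $V=x_a^T\Pi^TP\Pi x_a$ satisfies
\begin{equation}\label{diss}
\dot V=-\kappa V+|e|^2-|e+Fx_a|^2.
\end{equation}
In particular, $F$ stabilizes the quotient. So $A+B_2F$ is Hurwitz, and all states are uniformly bounded.

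By (\ref{weight}) and (\ref{diss}), $V\le\mu^2/\kappa$. Multiplying the equation for $P$ by $P$ and taking traces gives $\tr(B_u^TPB_u)=r\kappa$. Thus $|Fx_a|^2\le r\kappa V\le r\mu^2$. Since $r\le n_{cl}$, the size bound follows.

Equation (\ref{diss}) also shows that the map $M$ from $e$ to $e+Fx_a$ has $\|M\|_\infty\le1$. The stable system (\ref{mis}) has transfer function $P_{12}M$, so its norm $\Delta_a$ is finite and at most $\beta$. The gain bound now follows from (\ref{ebound}).
\end{proof}

Examples 1 and 2 with $y=x$ belong to this class of problems, and their lower bounds hold for every controller. Combining them with Theorem \ref{Th_OF} and Lemma \ref{Lem_peak}, we find that the worst-case size in this class is $\mu\min\{n_{cl},\sqrt{n_{cl}\log(1/\epsilon)}\}$ up to absolute constants. As before, the tolerance is $\epsilon\mu\beta$, with $\beta<\infty$ and $0<\epsilon\le1/2$.

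\section{CONCLUSIONS}

We determined the worst-case actuator size needed to recover the $L_2$ gain of a linear state feedback design to within $\epsilon\mu\beta$. In units of $\mu w_{max}$, it is of order $\min\{n,\,r+\sqrt{n\log(1/\epsilon)}\}$. For stable plants and a fixed tolerance, the worst case is thus of order $\sqrt n$ for nonlinear controllers, of order $n$ for linear controllers that avoid saturation, and unbounded for invariant ellipsoid designs.

The numerical constants have not been optimized, and a particular plant may need a much smaller actuator than the worst case. The output feedback result excludes exponentially unstable plants, for which the corresponding law remains open.

\end{document}
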